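# The Inner Product Complexity of Sparse Recovery and the Optimality of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can be saved by being less greedy? Orthogonal matching pursuit recovers a $k$-sparse signal over $d$ incoherent atoms with about $kd$ inner products. We show that no deterministic algorithm does better in the worst case, and that in high dimension even the leading constant is optimal. For randomized algorithms and large dictionaries, the optimal number is $\Theta(\sqrt k\,d)$, with no logarithmic factor. It is attained by a screened form of orthogonal matching pursuit with thresholding. Both lower bounds allow unlimited computation and a separate adaptive choice of every inner product.

## I. Introduction

Compressive sensing seeks a $k$-sparse vector $a\in\mathbb R^d$ from $f=\Phi a$, where the dictionary $\Phi\in\mathbb R^{n\times d}$ has atoms $\phi_1,\dots,\phi_d$. Orthogonal matching pursuit (OMP) correlates the residual with every unused atom in each of $k$ iterations, at a cost of $k(2d-k+1)/2$ inner products.

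Yang and de Hoog [1] studied OMP with thresholding (OMPT), which scans the atoms in random order and accepts the first one that passes a threshold. In their simulations, its number of inner products hardly grows with $k$. This raises the question of how small that number can be for an algorithm that must recover every sparse signal.

Earlier work offers two kinds of upper bound. The bounds of the first kind do not depend on the magnitudes in $a$. They allow $O(k)$ passes over the dictionary, hence $O(kd)$ inner products [2]–[4]. Those of the second kind grow with the logarithm of the required accuracy, and hence with the dynamic range when the support is wanted [4], [5]. Sketching, hashing and sampling have also been used to compare atoms with a signal or residual [6]–[8].

The closest work is that of Hashemi, Vikalo and de Veciana [9]. They run OMP on random subsets of a Gaussian dictionary, state a bound of $O(d\log^2k)$ evaluations, and ask for the minimum. Their lower bound concerns OMP on random subsets of a fixed size. Lower bounds such as [10] count measurements, which is a different resource.

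The contributions of this paper are as follows. Theorem 3.1 shows that OMP is optimal among all deterministic algorithms. Theorems 3.2 and 3.3 determine the randomized complexity up to a constant factor. Proposition 4.1 shows that the worst-case cost of OMPT is about $kd/2$. Its random order therefore achieves something that no deterministic rule can, but it remains a factor of order $\sqrt k$ from the optimum.

## II. Preliminaries and Notation

### A. Some Notation

- $\|\cdot\|$ is the Euclidean or operator norm.
- $P_V$ is the orthogonal projection onto $V$.
- $M=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ is the mutual coherence of a dictionary with unit atoms.
- $\delta_k=\max_{|\Lambda|\le k}\|\Phi_\Lambda^T\Phi_\Lambda-I\|$ is the restricted isometry constant. It does not presuppose unit atoms.
- $c,C$ are positive constants, absolute unless stated otherwise, which may change from line to line.

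### B. Preliminaries

**Definition 2.1.** An algorithm is given $f$ and $k$, and has access to $\Phi$ through *queries*. A query $(i,v)$, with $v\in\mathbb R^n$ arbitrary, returns $\langle v,\phi_i\rangle$. The queries and the output are measurable functions of the input, the earlier answers and, for a randomized algorithm, its coins. Arithmetic is exact.

Reading an atom takes $n$ queries, so OMP uses at most $k(d+n)$ queries. It succeeds when $M<1/(2k-1)$ [2]. We also use the standard bounds $\delta_k\le(k-1)M$ for unit atoms and $\delta_{jk}\le j\delta_{2k}$ [4, Cor. 3.4].

The next proposition spreads out any family of subspaces while distorting few directions. It is a regularized form of the scalings of Tyler [11] and Forster [12].

**Proposition 2.2.** *Given $\theta>0$ and at most $d$ subspaces $V_i$ of dimension at most $m$ in a Euclidean space, there is a symmetric $T$ with $0\preceq T\preceq I$ such that*
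$$\operatorname{tr}(I-T^2)\le m/\theta,\qquad \sum_iP_{TV_i}\preceq\theta d\,I .$$

*Proof.* Let the columns of $B_i$ be a basis of $V_i$, and let $\kappa>0$. By Brouwer's theorem, the map
$$\Sigma\mapsto\Big(I+\frac1{\theta d}\sum_iB_i(B_i^T\Sigma B_i+\kappa I)^{-1}B_i^T\Big)^{-1}$$
has a fixed point $T^2$ in $\{0\preceq\Sigma\preceq I\}$. Then $I-T^2=(\theta d)^{-1}\sum_iR_i$, where
$$R_i=TB_i(B_i^TT^2B_i+\kappa I)^{-1}B_i^TT$$
has trace at most $m$. Moreover,
$$x^TR_ix=\max_z\big(2\langle x,TB_iz\rangle-\|TB_iz\|^2-\kappa\|z\|^2\big).$$
Let $\kappa\to0$ along a sequence on which $T$ converges. For the limiting $T$, the last formula gives $\liminf x^TR_ix\ge\|P_{TV_i}x\|^2$. Both claims follow. ∎

## III. Main Results

We treat deterministic algorithms first and then allow randomization. The theorems are proved in the appendices.

**Theorem 3.1.** *Let $0<\epsilon<1/3$ and let $p\ge1$ be an integer. There is $C=C(\epsilon,p)$ with the following property. Suppose that $0<\mu<1$, $d\ge Ck$, $n\ge C\mu^{-2}\log d$, and*
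$$n\ge Ck^2\ \text{ if }p=1,\qquad n\ge Ck^{p+1}\mu^{-4}\ \text{ if }p\ge2 .$$
*Consider any deterministic algorithm that finds $\operatorname{supp}(a)$ for every $k$-sparse $a$ and every dictionary with unit atoms and $M\le\mu$. On some input, its number of queries is at least*
$$(1-3\epsilon)\,p\Big\lfloor\frac k{p+1}\Big\rfloor d .$$

Take $\mu=1/(2k)$, so that OMP succeeds. The case $p=1$ gives nearly $kd/2$ queries as soon as $n\ge Ck^2\log d$. For large $p$ and $k\gg p$, the bound approaches $kd$, while $n$ need only be polynomial in $k$ and $\log d$. When $d\gg n$, the leading constant of OMP is therefore optimal.

The proof answers every query by zero for as long as it can. This is not possible against a randomized algorithm, for which we use a Gaussian dictionary.

**Theorem 3.2.** *Let $C\le k\le n\le d/C$. For every randomized algorithm making at most $c\sqrt k\,d$ queries, there is a $k$-sparse $a$ with the following property. If $\Phi$ has independent $N(0,1/n)$ entries, the algorithm finds $\operatorname{supp}(a)$ with probability at most $1/10$.*

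In particular, the $O(d\log^2k)$ guarantee stated for arbitrary sparse vectors in the cited version of [9] needs a restriction on their magnitudes.

Algorithm 1 attains this bound. It replaces the random order of OMPT by a screening test computed from stored inner products. Here $K$ is a large absolute integer and $m=K\lceil\sqrt k\rceil$. To *sketch* a block $B\subset[d]$ is to draw a new $S\in\mathbb R^{m\times n}$ with independent $N(0,1/m)$ entries and to store $S\phi_i$ for all $i\in B$.

> **Algorithm 1: Screened OMPT**
>
> 1. Partition $[d]$ uniformly at random into blocks of size $b=\lceil d/(10k^2)\rceil$, the last possibly smaller. Sketch every block. Set $T=\emptyset$ and $r=f$.
> 2. While $r\neq0$, perform a *phase*:
>    - Put $u=r/\|r\|$ and $\hat c_i=\langle Su,S\phi_i\rangle$, where $S$ is the current sketch of the block of $i$.
>    - For the *levels* $s=1,2,4,\dots$:
>      - Abort if the levels reached so far, in all phases, sum to more than $Kk$.
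>      - If $s\le\sqrt k$, the *candidates* are the $i\notin T$ with $|\hat c_i|\ge1/(40\sqrt s)$. Otherwise they are all $i\notin T$.
>      - Query $c_i=\langle u,\phi_i\rangle$ for each new candidate. Let $J$ be the $s$ candidates with largest $|c_i|$, or all of them if there are fewer. Break ties by index.
>      - Leave the loop if $\|c_J\|^2\ge1/2$.
>    - Read the atoms of $J$, add $J$ to $T$, and sketch again every block that meets $J$.
>    - Put $\hat a_T=\arg\min_z\|f-\Phi_Tz\|$ and $r=f-\Phi_T\hat a_T$.
> 3. Return $\hat a$, extended by zero.

**Theorem 3.3.** *There is an absolute $\delta_*>0$ such that, if $\delta_{2k}\le\delta_*$ and $\|a\|_0\le k$, then with probability at least $2/3$ Algorithm 1 returns $a$ after $O(\sqrt k\,d+nk)$ queries. It never returns a wrong vector.*

The other work consists of $O(k^{7/2})$ vector operations in $\mathbb R^n$ and $O(k^{3/2}d)$ scalar operations. For $d\ge k^3$ it is no larger, in order, than the cost of the queries.

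**Corollary 3.4.** *Let $k\ge C$, $n\ge Ck^2\log d$ and $d\ge n\sqrt k$. Over dictionaries with $\delta_{2k}\le\delta_*$, exact recovery has deterministic complexity $\Theta(kd)$ and randomized complexity $\Theta(\sqrt k\,d)$.*

*Proof.* The deterministic lower bound is Theorem 3.1 with $p=1$ and $\mu=\delta_*/(2k)$. For the upper bound, run Algorithm 1 without sketches, making every unused atom a candidate, and apply Lemma B.1. A Gaussian dictionary has $\delta_{2k}\le\delta$ with probability at least $0.99$ when $n\ge C\delta^{-2}k\log(ed/k)$ [13, Thm. 9.2]. Theorems 3.2 and 3.3 therefore give the randomized bounds. ∎

**Remark 3.5.** Both lower bounds use signals of large dynamic range, as the accuracy-dependent upper bounds show they must. The proof of Theorem 3.2 does not bound this range, and its atoms are only approximately normalized.

## IV. An Example

We now locate OMPT between these bounds. Recall from [1] the global 2-coherence
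$$\nu_k=\max_i\ \max_{|\Lambda|\le k,\ i\notin\Lambda}\|\Phi_\Lambda^T\phi_i\|.$$
We run OMPT until its residual vanishes, since the stopping rule $\|r\|\le t\|f\|$ would discard small coefficients.

**Proposition 4.1.** *Let the atoms have unit norm, and let $\nu_k/\sqrt{1-\delta_k}<t\le\sqrt{(1-\delta_k)/k}$. The worst-case expected number of threshold tests made by OMPT lies between $k(d-k)/2$ and $k(d+1)/2$.*

*Proof.* By [1], in each iteration some support atom passes the test and no other atom does. This gives the upper bound.

For the lower bound, take $a_j=\eta^j$ for $j\le k$. Once atoms $1,\dots,j-1$ are selected, the normalized residual tends, as $\eta\to0$, to a unit vector $\Phi z$ with $\operatorname{supp}z\subset[j]$. For $i>j$,
$$|\langle\Phi z,\phi_i\rangle|\le\nu_k/\sqrt{1-\delta_k}<t .$$
Thus for small $\eta$ only atom $j$ passes. Its expected position in the scan is at least $(d-k)/2$. ∎

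## V. Conclusion

In the worst case, the savings of a less greedy pursuit come from randomness. Deterministic algorithms need the $kd$ inner products of OMP, and the random scan of OMPT halves this number. Random sketches reduce it to order $\sqrt k\,d$, which is optimal.

## Appendix A: Proof of Theorem 3.1

We construct a resisting oracle in the sense of [14]. We may assume that the algorithm always makes fewer than $kd$ queries. Put $m=\lceil k/\epsilon\rceil$ and $\eta=c\mu$, with $c$ small. Put $\beta=1/100$ if $p=1$ and $\beta=\eta^2$ otherwise, and let
$$\theta_\ell=\beta^2\Big(\frac\epsilon{100m}\Big)^{p-\ell+1},\qquad 1\le\ell\le p .$$
Fix a subspace $H$ of dimension $\lfloor n/2\rfloor$. Support atoms will lie in $H$, and all other atoms in $H^\perp$.

**Free and retired atoms.** An atom is *free* until we fix it. Queries to free atoms are answered by $0$, and queries to fixed atoms truthfully. For a free atom $i$, let $V_i$ be the span of the $H$-components of its queries. Any vector of $H$ orthogonal to $V_i$ is consistent with its answers.

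A free atom that has received $m$ queries is *retired*. It is fixed as a unit vector of $H^\perp$, orthogonal to its queries, whose inner products with earlier retired atoms have modulus at most $\mu$. A random unit vector in the available subspace works with positive probability, because that subspace has dimension at least $n/4$ and $2de^{-n\mu^2/8}<1$. At most $\epsilon d$ atoms retire during the run. Atoms still free at the end are retired in the same way.

**Stages.** There are $\lfloor k/(p+1)\rfloor$ rounds of $p$ stages each. To fix a support atom with *contribution* $b\neq0$ means to set $\phi_i=b/\|b\|$ and $a_i=\|b\|$. At the start of stage $\ell$ of a round, we hold a linear contraction $A$ of $H$, a unit vector $x$ and a number $\rho>0$ such that:

1. $f$ minus the contributions fixed so far equals $\rho Ax$, and $\|Ax\|\ge1/2$;
2. the projections $\bar P_i$ onto $A^TV_i$ satisfy $\sum_{i\text{ free}}\bar P_i\preceq\theta_\ell d\,I$;
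3. $\operatorname{tr}(I-A^TA)\le2k+m+\sum_{j\le\ell}m/\theta_j$.

The stage also has an *axis*, which is a unit vector within $O(\eta)$ of the direction of $Ax$. Initially $A=I$, $\rho=1$, and $f=x$ is its own axis.

Let $Z$ be the span of all axes and of all the vectors $e,b_+,b_-$ (defined below) constructed so far. Then $\dim Z\le2k$. The hypothesis on $n$ makes the bound in 3 at most $n/100$. Hence fewer than $n/40$ singular values of $A$ are below $3/4$, and

$(*)$ every subspace of $H$ of codimension at most $2k+m$ contains a unit vector $w$ with $\|Aw\|\ge3/4$.

A free atom is *untouched* if it has not been queried in the current stage. The stage ends when only $\lceil\epsilon d\rceil$ untouched atoms remain. This takes at least $d-2\epsilon d-k-1\ge(1-3\epsilon)d$ queries.

By 2, all but $\epsilon d/100$ untouched atoms satisfy
$$\|\bar P_ix\|\le\beta. \tag{1}$$

**End of a stage $\ell<p$.** Apply Proposition 2.2 with $\theta_{\ell+1}$ to the current subspaces $A^TV_i$ of the free atoms, and put $A'=AT$. Then $A'$ satisfies 2. It satisfies 3 because
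$$\operatorname{tr}(I-A'^TA')\le\operatorname{tr}(I-A^TA)+\operatorname{tr}(I-T^2).$$

The subspaces of untouched atoms have not changed during the stage. Hence at most $2\theta_\ell dm/\theta_{\ell+1}=\epsilon d/50$ of them have $\operatorname{tr}(\bar P_i(I-T^2))>1/2$. Choose an untouched $i$ outside this set that satisfies (1). Since $\bar P_iT^2\bar P_i\succeq\bar P_i/2$, there is $z$ with
$$\bar P_iTz=\bar P_ix,\qquad \|z\|\le2\eta^2 .$$
By $(*)$, there is a unit $w$ with $\bar P_iTw=0$, $A'w\perp Z$ and $\|A'w\|\ge3/4$.

Put $x'=\eta w+z$, and fix atom $i$ with contribution $\rho A(x-Tx')$. This vector is orthogonal to $V_i$, because $\bar P_i(x-Tx')=0$. Its direction is within $O(\eta)$ of the current axis. The remainder of $f$ is $\rho A'x'$, so 1 holds after $x'$ is normalized. The next axis is the direction of $A'w$.

**End of stage $p$.** Choose an untouched $i$ satisfying (1). At most $4m\theta_pd\le\epsilon d/25$ untouched $j$ have $\operatorname{tr}(\bar P_i\bar P_j)>1/4$. We may thus choose an untouched $j\ne i$ satisfying (1) with $\|\bar P_i\bar P_j\|\le1/2$. There is then $z$ with
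$$\bar P_iz=-\bar P_ix,\qquad \bar P_jz=\bar P_jx,\qquad\|z\|\le2\beta .$$
Take a unit $e\in H$ orthogonal to $V_i,V_j,Z,Ax$ and $Az$, and put
$$b_\pm=\frac\rho2\big(Ax\pm(Az+\sigma e)\big),\qquad \sigma=\sqrt{\|Ax\|^2-\|Az\|^2}>0 .$$
These vectors are nonzero and orthogonal, and their sum is $\rho Ax$. Also $b_+\perp V_i$ and $b_-\perp V_j$. In the last round, they are the contributions of $i$ and $j$.

In an earlier round, add $e,b_\pm$ to $Z$, and let $Q$ be the projection of $H$ onto $(Z+V_i)^\perp$. Apply Proposition 2.2 with $\theta_1$ to the subspaces $QV_h$ of the free atoms, and put $A'=QT$. Choose a unit $x'$ with $\|A'x'\|\ge3/4$, and let $\rho'=\eta\|b_+\|$.

Fix atom $j$ with contribution $b_-$, and atom $i$ with contribution $b_+-\rho'A'x'$, which is still orthogonal to $V_i$. The next round starts from $A',x',\rho'$, which satisfy 1–3. Its first axis is the direction of $A'x'$.

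**Coherence.** If $p=1$, all the vectors $b_\pm$ are mutually orthogonal. If $p\ge2$, the axes and the vectors $e$ are orthonormal, and the direction of $b_\pm$ is within $O(\eta)$ of $(\text{axis}\pm e)/\sqrt2$. In either case, the support atoms lie within $O(\eta)$ of distinct members of an orthonormal system. Thus $M\le\mu$.

**Conclusion.** Suppose that the algorithm stops during a stage. Its output must have at most $k$ elements. Since $\theta_\ell\le\theta_p$, the construction of $b_\pm$ is available at that moment, and we may choose $i$ outside the output. Fixing $i,j$ with contributions $b_\pm$ completes a consistent $k$-sparse instance on which the algorithm is wrong. Hence all $p\lfloor k/(p+1)\rfloor$ stages are completed. ∎

## Appendix B: Proof of Theorem 3.3

Choose $\delta_*$ so that $\delta_{7000Kk}\le1/100$. Let $\Lambda=\operatorname{supp}a$. Always $|T|\le Kk$, so $r=0$ implies $\hat a=a$.

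In a phase, put $U=\Lambda\setminus T$ and $c=\Phi^Tu$. Write $u=\Phi x$, where $x$ is supported on $\Lambda\cup T$ and $x_U=a_U/\|r\|$. The restricted isometry property gives
$$0.99\|a_U\|^2\le\|r\|^2\le1.01\|a_U\|^2,\qquad\|c_U-x_U\|\le0.02. \tag{2}$$
Let $E\subset U$ be a smallest set with $\|a_{U\setminus E}\|\le\|a_U\|/10$, and call $w=|E|$ the *width* of the phase. Put
$$D=\{i\in E:\ |x_i|\ge1/(10\sqrt w),\ |c_i|\ge|x_i|/2\}.$$

**Lemma B.1.** *However the candidates are chosen, the widths sum to at most $7k$. A phase ends at any level $s\ge w$ at which the elements of $D$ that are not candidates have $\sum x_i^2\le1/4$.*

*Proof.* A completed phase multiplies $\|r\|^2$ by at most $1-1/2.02<0.51$. By (2), seven phases divide $\|a_U\|$ by at least $10$. Therefore $w_t\le|U_t|-|U_{t+7}|$, where $U_t=\emptyset$ for phases that are not reached. Summing proves the first claim.

By (2), $\|x_E\|^2\ge0.98$. The two conditions defining $D$ remove at most $0.01$ and $4(0.02)^2$ from this, so $\|x_D\|^2\ge0.96$. The set $D'$ of candidates in $D$ thus has $|D'|\le s$ and $\|c_{D'}\|\ge\sqrt{0.71}-0.02>1/\sqrt2$. ∎

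With probability at least $0.9$, no block contains two elements of $\Lambda$. Condition on such a partition.

For $u$ independent of $S$, the error $\hat c_i-c_i$ is an average of $m$ independent centered variables with bounded fourth moments. Hence
$$\Pr(|\hat c_i-c_i|\ge y)\le C\min\{1,(my^2)^{-2}\}. \tag{3}$$

The residuals depend on the sketches, so (3) does not apply directly. When a sketch $S$ of a block $B$ is drawn, consider the *shadow run* that continues with the same other randomness but never takes candidates from $B$. It is independent of $S$. Deleting candidates cannot make a failing level succeed, and it does not affect a successful level whose set $J$ avoids $B$. Hence every residual on which the real run uses $S$ also occurs in the shadow run.

We may therefore apply (3) along shadow runs. There, for $i\in B\cap U$, the number $x_i^2$ grows by a factor of at least $1/0.51$ in each phase. Thus
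$$\sum_{\text{phases}}x_i^2\min\{1,(mx_i^2)^{-2}\}\le C/m .$$
At most $k+Kk$ sketches are drawn for blocks meeting $\Lambda$. For the real run, it follows that
$$\mathbb E\sum_{\text{phases}}\ \sum_{i\in U}x_i^2\,\mathbf 1\{|\hat c_i-c_i|>|x_i|/4\}\le C\sqrt k, \tag{4}$$
with $C$ independent of $K$. Similarly, (3) and $\sum w\le7k$ give
$$\mathbb E\sum_{\text{phases}}\#\{i:|\hat c_i-c_i|\ge1/(120\sqrt w)\}\le C(d+Kkb)\,\frac km=O(\sqrt k\,d). \tag{5}$$

Let $\bar w$ be the power of two in $[w,2w)$. There are three kinds of phase.

- If $\bar w>\sqrt k$, the phase ends by level $\bar w$. There are at most $14\sqrt k$ such phases, and each makes at most $d$ tests.
- If $\bar w\le\sqrt k$ and the inner sum in (4) exceeds $1/4$, the phase ends by level $2\sqrt k$. The expected number of such phases is at most $4C\sqrt k$, and each makes at most $d$ tests.
- Otherwise the phase ends by level $\bar w$, since every $i\in D$ not counted in (4) has $|\hat c_i|\ge1/(40\sqrt w)$. Each candidate is either counted in (5) or has $|c_i|>1/(80\sqrt{\bar w})$. By the restricted isometry property, fewer than $6500\bar w$ atoms are of the latter type.

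The expected number of tests is therefore $O(\sqrt k\,d)$. The expected sum of the levels reached is at most $Ck$, with $C$ independent of $K$. For large $K$, the algorithm thus aborts with probability at most $0.1$.

Sketching costs at most $m(d+Kkb)=O(\sqrt k\,d)$ queries, and reading atoms costs at most $Kkn$. Markov's inequality, applied to the number of tests, completes the proof. ∎

## Appendix C: Proof of Theorem 3.2

The support will consist of about $\sqrt k$ groups of about $\sqrt k$ atoms, on widely separated scales. Lemma C.2 shows that a group stays invisible until the preceding ones have been largely found. Lemma C.4 shows that finding it then takes order $d$ further queries, whatever has been stored.

Rescale the atoms to $g_i\sim N(0,I_n)$. Put
$$m=\lfloor\sqrt k/8\rfloor,\qquad s=16m,$$
and let $\pi$ be the symmetric triangular density on $[1,2]$.

Let $V_i$ be the span of the queries to atom $i$, and put $P_i=P_{V_i}$ and $p_i=P_ig_i$. The *state* is $S=(V_i,p_i)_i$. Atom $i$ is *light* if $\dim V_i\le m$, and *heavy* otherwise. We may take each nonredundant query to be a unit vector orthogonal to $V_i$.

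Call a procedure *blind* if its queries depend only on earlier answers and independent randomness. For a blind procedure, the nonredundant answers are independent $N(0,1)$ variables. Given the history, the atoms are independent with laws $N(p_i,I-P_i)$. This standard observation also underlies matrix–vector lower bounds such as [15].

**Lemma C.1.** *For a blind procedure, almost surely no $v\ne0$ satisfies both $v\in V_j$ and $v\perp g_j$ for $m$ different light atoms $j$.*

*Proof.* Suppose that such a $v$ exists. Label these atoms $1,\dots,m$ in the order of the times $t_j$ at which $v$ enters $V_j$. Put $U_0=\mathbb R^n$ and
$$U_j'=U_{j-1}\cap V_j(t_j),\qquad U_j=U_j'\cap g_j^\perp .$$
For each of the finitely many choices of atoms and times, $U_j'$ is determined before answer $t_j$. If $U'_j\not\subset V_j(t_j-1)$, some vector of $U_j'$ has a conditionally nondegenerate Gaussian inner product with $g_j$. Then $\dim U_j<\dim U_j'$ almost surely.

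The vector $v$ shows that this happens for every $j$. Since $\dim U_1'\le m$, we obtain $U_m=\{0\}$, contradicting $v\in U_m$. ∎

**Lemma C.2.** *Let $x=\sum_ja_jg_j$ be a finite sum, with all $a_j\sim\pi$ and $g_j\sim N(0,I_n)$ independent. A deterministic procedure receives $f=x+e$, makes boundedly many queries to these atoms, and always leaves at least $m+1$ of them light. Let $Z_e$ consist of $f$ and the answers.*

*Then $Z_e\to Z_0$ in total variation as $e\to0$. The conditional law of $(a_j,g_j)_j$ given $Z_e$ depends only on the final state and on $f-e$.*

*Proof.* For a state $S$, let $\mu_S$ be the law under which $a_j\sim\pi$ and $g_j\sim N(p_j,I-P_j)$, all independently. Put $V=\bigcap_jV_j$, and let $B$ have columns $P_Vp_j$.

Under $\mu_S$ we have $P_Vx=Ba$. Given $a$, the vector $P_{V^\perp}x$ is Gaussian with covariance $\sum a_j^2(I-P_j)\succeq\sum(I-P_j)$, which is positive definite on $V^\perp$. Denote its density by $\psi_a$. Denote by $\Gamma_{a,x}$ the Gaussian conditional law of the atoms given $a$ and $P_{V^\perp}x$.

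If $B$ maps onto $V$, define the finite measure
$$\mu_{S,x}=\det(BB^T)^{-1/2}\int_{Ba=P_Vx}\psi_a(P_{V^\perp}x)\,(\delta_a\otimes\Gamma_{a,x})\prod_j\pi(a_j)\,da ,$$
where $\delta_a$ is the point mass and $da$ is surface measure. Then $\mu_S=\int\mu_{S,x}\,dx$ is a disintegration along $x$. The measure $\mu_{S,x}$ is weakly continuous in $x$. Its mass $D_S(x)$ is at most $\det(BB^T)^{-1/2}$ times a constant depending only on the subspaces.

Consider one more query to atom $j$, with answer $z$, new state $S_z$ and new matrix $B_z$. Only column $j$ of $B_z$ depends on $z$. Suppose that $B_z$ is onto even without this column. Then $B$ is onto, and $D_{S_z}(x)$ is bounded uniformly in $z$ and $x$. With $\gamma=N(0,1)$ we have $\mu_S=\int\mu_{S_z}\gamma(dz)$, and so
$$\mu_{S,x}=\int\mu_{S_z,x}\,\gamma(dz) \tag{6}$$
for almost every $x$. Both sides are weakly continuous, so (6) holds for every $x$.

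For each fixed $f$, the procedure run on independent Gaussian atoms is blind. Let $\gamma_f$ be the law of its answers. By Lemma C.1, the supposition above holds $\gamma_f$-almost surely at every step.

Iterating (6) at $x=f-e$ shows that the joint law of $f$, the answers and $(a_j,g_j)_j$ is
$$df\;\gamma_f(dz)\;\mu_{S(f,z),\,f-e}.$$
This proves the second claim. The density $D_{S(f,z)}(f-e)$ of $Z_e$ is continuous in $e$, so Scheffé's lemma proves the first. ∎

The next lemma is an instance of the method of mixtures [16].

**Lemma C.3.** *For a blind procedure and a fixed $b\ne0$, let $X=\sum_jb_jp_j$. Then*
$$\Pr\big(\|X\|^2>16s\|b\|^2\ \text{and all }\dim V_j\le3m\big)\le e^{-3s}.$$

*Proof.* Put $G=\sum b_j^2P_j\preceq\|b\|^2I$. For every $\lambda$, the variable $\exp(\langle\lambda,X\rangle-\lambda^TG\lambda/2)$ is the final value of a martingale with mean $1$. Averaging over $\lambda\sim N(0,I/\|b\|^2)$ gives
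$$\mathbb E\Big[\det(I+G/\|b\|^2)^{-1/2}\exp\big(\|X\|^2/(4\|b\|^2)\big)\Big]\le1 .$$
When all dimensions are at most $3m$, the determinant is at most $e^{3m}$. Markov's inequality gives the bound $e^{3m/2-4s}$. ∎

**Lemma C.4.** *There is an absolute $\epsilon>0$ with the following property. A blind procedure makes at most $\epsilon md$ queries to a set $\mathcal I$ of at least $0.9d$ atoms. Independently, distinct indices $i_1,\dots,i_s\in\mathcal I$ are drawn uniformly, with coefficients $a_j\sim\pi$. The procedure is then given $y=\sum a_jg_{i_j}$ and makes a second round of at most $\epsilon d$ queries.*

*With probability at least $0.99$, fewer than $s/2$ of the $i_j$ are heavy after the first round or queried in the second.*

*Proof.* Subspaces and lightness refer to the end of the first round. At most $\epsilon d$ atoms are heavy. By Markov's inequality, at most $s/4$ of the $i_j$ are heavy, except with probability $8\epsilon$.

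Outside this exception, failure implies that the following event $\mathcal A$ occurs for some partition $[s]=F_0\cup F\cup R$ with $|F|\ge s/4$ and $|R|=s/2$:

> $F_0$ is the set of heavy labels, and the second round queries every atom of $F$ before any atom of $R$.

There are at most $3^s$ partitions. Fix one, and split $R$ into halves $R_1,R_2$. Let $\mathcal L$ be the event that $F_0$ is the set of heavy labels. Write $y_J=\sum_{j\in J}a_jg_{i_j}$. The event $\mathcal A$ depends on the atoms of $R$ only through $y$ and the first round.

*Decomposition.* Let $W$ be spanned by the eigenvectors of $\sum_{R_1}a_j^2P_{i_j}$ with eigenvalue above $\|a_{R_1}\|^2/2$. Put $\Pi=P_W$ and $w=\dim W$. On $\mathcal L$, taking traces gives $w\le2m=s/8$.

Let $\tilde P_i$ project onto $V_i+W$. Run the first round on a Gaussian dictionary $g^0$. For $j\in F\cup R_2$, put
$$g_{i_j}=\tilde P_{i_j}g^0_{i_j}+(I-\tilde P_{i_j})\gamma_j,$$
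where the $\gamma_j$ are new standard Gaussian vectors. Put $g_i=g_i^0$ elsewhere. This leaves the joint law unchanged.

With sums over $F\cup R_2$, define $X=\sum a_j\tilde P_{i_j}g^0_{i_j}$ and $X'=\sum a_j\tilde P_{i_j}\gamma_j$. Then
$$y=y'+\Pi^\perp(X-X'),\qquad y'=y_{F_0\cup R_1}+\Pi X+\Pi^\perp\sum a_j\gamma_j .$$
Let $B:\mathbb R^{R_2}\to W$ have columns $\Pi g^0_{i_j}$. For a small absolute $\alpha>0$, let $\mathcal G$ be the event
$$\|X\|\le8s,\qquad\|X'\|\le8s,\qquad\det(BB^T)\ge(\alpha^2/2)^ww!\,.$$

*The event $\mathcal G$ is likely.* Condition on the indices, the coefficients and the atoms outside $F\cup R_2$. The first round, followed by queries along $W$, is blind for the remaining atoms. As $\|a\|^2\le4s$, Lemma C.3 gives $\Pr(\mathcal L,\|X\|>8s)\le e^{-3s}$. The same holds for $X'$, whose projections are independent of the $\gamma_j$.

Let $\mathcal E$ be the event that, for every unit $v$, at most $2\alpha|\mathcal I|$ atoms have $|\langle v,g_i^0\rangle|<\alpha$. This event does not depend on the partition. Slabs have VC dimension $O(n)$, so the expected uniform deviation of their empirical frequencies is $O(\sqrt{n/d})$ [17, Thm. 8.3.23]. Hence $\Pr(\mathcal E)\ge0.999$ for $d\ge Cn$.

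On $\mathcal E$, averaging over an orthonormal basis shows that, for every subspace $U\neq0$, at most $4\alpha|\mathcal I|$ atoms have
$$\|P_Ug^0_i\|^2<\tfrac12\alpha^2\dim U. \tag{7}$$

Given $g^0$ and $W$, expose the indices of $R_2$ one at a time, until $w$ columns of $B$ have been accepted. Reject a column if it satisfies (7), where $U$ is the orthogonal complement in $W$ of the accepted columns. Each rejection has conditional probability at most $8\alpha$.

If $w$ columns are accepted, the determinant bound holds. Otherwise, when $w\le s/8$, at least $s/8$ columns are rejected. This has probability at most $2^{s/4}(8\alpha)^{s/8}\le4^{-s}$. Therefore
$$\Pr(\mathcal E\cap\mathcal L\setminus\mathcal G)\le2e^{-3s}+4^{-s}. \tag{8}$$

*First change of measure.* Let $\xi=\Pi^\perp\sum_{R_1}a_j(I-P_{i_j})g_{i_j}$. Given the first round, the indices and the coefficients, $\xi$ is centered Gaussian with covariance at least $(s/8)I$ on $W^\perp$. It is independent of the atoms outside $R_1$ and of the $\gamma_j$. It is also independent of $\Pi y_{R_1}$, because $W$ is invariant under the covariance of $y_{R_1}$. The event $\mathcal G$ does not involve $\xi$.

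For $h\in W^\perp$ and any measurable set $O$, the Cauchy–Schwarz inequality gives
$$\Pr(\xi+h\in O)\le e^{4\|h\|^2/s}\Pr(\xi\in O)^{1/2}.$$
Apply this conditionally with $h=\Pi^\perp(X-X')$, and then use Jensen's inequality. If $\mathcal A'$ denotes $\mathcal A$ with $y'$ supplied in place of $y$, we obtain
$$\Pr(\mathcal A\cap\mathcal G)\le e^{Cs}\Pr(\mathcal A'\cap\mathcal G)^{1/2}. \tag{9}$$

*Second change of measure.* Write $\sum_{R_2}a_j\gamma_j=\rho\gamma$, where $\rho=\|a_{R_2}\|$ and $\gamma$ is a standard Gaussian vector independent of the coefficients. Drop the condition on $X'$. Condition on $\gamma$ and on all data other than $(a_j,\gamma_j)_{j\in R_2}$. Then $\mathcal A'$ depends only on $(\Pi X,\rho^2)$, and $\Pi X$ is a translate of $Ba_{R_2}$.

The density of $a_{R_2}$ is at most $C^s$ times the standard Gaussian density. Under the Gaussian law, $\rho^2$ given $Ba_{R_2}$ is a shifted $\chi^2$ variable with at least two degrees of freedom, so its density is at most $1/2$. Hence $(\Pi X,\rho^2)$ has density at most $C^s\det(BB^T)^{-1/2}$.

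On $\mathcal G$, this pair lies in $\{v\in W:\|v\|\le8s\}\times[0,s]$, a set of volume at most $s(Cs)^w/\sqrt{w!}$. The product of the density bound and this volume is at most
$$C^ss\,(Cs)^w/w!\le e^{Cs}.$$
Consequently,
$$\Pr(\mathcal A'\cap\mathcal G)\le e^{Cs}\Pr(\mathcal A''). \tag{10}$$
In $\mathcal A''$, the pair $(v,\rho^2)$ is drawn uniformly from that set, and the procedure receives
$$y''=y_{F_0\cup R_1}+v+\Pi^\perp\Big(\sum_Fa_j\gamma_j+\rho\gamma\Big).$$

*Counting.* Condition on $\mathcal L$ and on all the underlying variables except $(i_j)_{j\in F}$. These indices are distinct and uniform among at least $d/2$ light positions. The vector $y''$ is now fixed. The atom at a position depends only on which label, if any, occupies that position. The labels not yet found therefore remain uniform over the positions not yet queried, and
$$\Pr(\mathcal A'')\le(2\epsilon)^{|F|}\le(2\epsilon)^{s/4}.$$

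By (8)–(10), the total failure probability is at most
$$8\epsilon+0.001+3^s\big(2e^{-3s}+4^{-s}+e^{Cs}(2\epsilon)^{s/8}\big).$$
This is below $0.01$ for small $\epsilon$ and large $k$. ∎

*Proof of Theorem 3.2.* Let the algorithm make exactly $q=\lfloor\epsilon md\rfloor$ queries and output at most $k$ indices. Put $L=2m+1$, so that $sL\le k$.

Draw disjoint groups $G_1,\dots,G_L$ of $s$ indices uniformly, with independent coefficients of law $\pi$. Let $y_\ell$ be the combination of the atoms of $G_\ell$. In *experiment $\ell$*, the input is
$$f=\sum_{j\le\ell}\eta_jy_j,$$
where $\eta_1=1$ and the other $\eta_j>0$ are chosen below.

Let $\tau_\ell$ be the first time at which at most $s/2$ atoms of $G_{\le\ell}=G_1\cup\dots\cup G_\ell$ are light, or $q$ if there is no such time. Put $\tau_0=0$. These times are nondecreasing in $\ell$. Call stage $\ell$ *short* if $\tau_\ell<q$ and $\tau_\ell-\tau_{\ell-1}\le\epsilon d$.

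Suppose that $\eta_1,\dots,\eta_\ell$ are fixed. Let $Y$ consist of the coins, all the groups, and the atoms and coefficients outside $G_{\le\ell}$. Let $Z$ consist of the input and the answers up to time $\tau_\ell$. Given $Y$, Lemma C.2 applies with $e=\eta_{\ell+1}y_{\ell+1}$. (Its proof is unchanged when each coefficient is multiplied by a fixed positive scale.) By dominated convergence, we may choose $\eta_{\ell+1}$ so that the laws of $(Y,Z)$ in experiments $\ell$ and $\ell+1$ differ by at most $\kappa=1/(100L)$ in total variation.

Now consider the following procedure.

1. Run experiment $\ell$ until time $\tau_\ell$. This is blind for the atoms outside $G_{\le\ell}$, and it does not use $G_{\ell+1}$.
2. Receive $y_{\ell+1}$. Redraw the atoms of $G_{\le\ell}$ from the conditional law of Lemma C.2 at $f-\eta_{\ell+1}y_{\ell+1}$, or arbitrarily if that law is undefined. Continue the algorithm.

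The resulting run, jointly with the groups, is within $\kappa$ of experiment $\ell+1$. If stage $\ell+1$ is short, then at least $s/2$ atoms of $G_{\ell+1}$ are heavy at time $\tau_\ell$ or are queried in the next $\epsilon d$ steps. By Lemma C.4, stage $\ell+1$ is therefore short in experiment $\ell+1$ with probability at most $0.01+\kappa$. For stage $1$, the lemma applies directly.

Whether a stage $j\le\ell$ is short is determined by $(Y,Z)$. Passing to the next experiment thus changes its probability by at most $\kappa$. In experiment $L$, every stage is short with probability at most $0.02$.

If $\tau_{2m}<q$, then at least $m$ of the first $2m$ stages are short. By Markov's inequality, this has probability at most $0.04$.

If $\tau_{2m}=q$, then the output is determined by $(Y,Z)$ for $\ell=2m$. Experiment $2m$ does not use $G_L$, so in that experiment the output contains $G_L$ with probability at most $k/(d-k)$.

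The success probability in experiment $L$ is therefore at most
$$0.04+\frac k{d-k}+\kappa<\frac1{10}.$$
The signal was drawn independently of the dictionary and the coins, so some fixed signal satisfies the same bound. ∎
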